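# Forgetting, Collapse and Memory in Stochastic MPC with Discounted Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the long-run behaviour of the stochastic Model Predictive Control (MPC) law of Yan, Goulart and Cannon, which bounds a discounted sum of violation probabilities by a threshold that is updated online. We consider regulation of left-invertible linear systems. If the state matrix is nonsingular and the disturbance has a continuous, bounded, positive density, then for almost every prediction gain the closed loop forgets the initial threshold and strictly improves on the known average cost bound. A gain that minimises the constraint function behaves differently. When an explicit Lyapunov exponent is negative, the MPC law collapses onto this gain, however large the initial threshold is. For Gaussian disturbances, collapse occurs on every system unless the horizon is at least of order $1/(1-\gamma)$, where $\gamma$ is the discount factor, and this order is sharp. We also construct systems with bounded disturbances in which the initial threshold permanently selects one of arbitrarily many cost levels, and Gaussian systems in which it does so for a time exponential in the state dimension. For strictly feasible thresholds, a small change to the update removes these effects.

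## I. INTRODUCTION

Performance guarantees for stochastic MPC usually state that the average cost is no greater than that of a fixed feedback law used in the predictions [3], [4]. For several algorithms with bounded disturbances more is known: the state enters a terminal set, after which the controller is the unconstrained linear-quadratic (LQ) optimal law [5]–[7]. The algorithm of Yan, Goulart and Cannon [1] has no terminal set and allows unbounded disturbances. It constrains a discounted sum of violation probabilities, and it remains feasible by recomputing the constraint threshold at each step. In [1] the average cost is bounded by that of the prediction gain $K$, and the limiting behaviour is identified when $K$ is the LQ-optimal gain $K_{LQ}$. The sequel [2] selects the gain online and can make it converge to $K_{LQ}$. We know of no result that describes the limit for any other fixed gain.

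This paper asks whether the controller forgets the constraint, as the discounting suggests it should. The answer depends on the *slack*, namely the part of the threshold that exceeds the smallest feasible value. We treat regulation of left-invertible systems and obtain three results.

1. For disturbances with a continuous, bounded, positive density and a *regular* gain, the closed loop is geometrically ergodic and the cost bound of [1] is strict. Almost every gain is regular if the state matrix is nonsingular.
2. For the same disturbances and a gain that minimises the constraint function, the slack evolves multiplicatively. If its Lyapunov exponent is negative, the online optimisation gives no long-run benefit, even when the LQ-optimal law satisfies the constraint. If the exponent is positive, the benefit persists under two nondegeneracy conditions. In the Gaussian case we determine, up to a constant factor, the shortest horizon for which collapse can be avoided.
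3. For every discount factor there are examples with regular gains in which the initial threshold is remembered forever (bounded disturbances) or for exponentially long (Gaussian disturbances).

The first result uses Harris' theorem [9], following the Markov chain viewpoint of [4], [6]. The idea behind the second comes from population dynamics, where the growth rate of a rare species decides whether it survives. The general theorems of Benaïm and Schreiber [8] assume a compact state space and bounded logarithmic growth rates. Both assumptions fail here, so we give direct proofs.

Section II states the problem and expresses the closed loop as a Markov chain. Regular gains are treated in Section III and gains that minimise the constraint function in Section IV. Section V constructs the examples with memory and gives the modified update. Section VI contains a numerical example, and Section VII concludes.

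*Notation*: We write $\|x\|$ for the Euclidean norm, $\|x\|_Q^2:=x^TQx$ and $\log^-a:=\max\{-\log a,0\}$. Expectation given the history up to time $k$ is $\mathbb E_k$. The letter $b$ denotes a positive constant that may change from line to line. Unless stated otherwise it depends only on the system, the controller parameters and the disturbance law, and not on the initial state or threshold.

## II. PROBLEM DESCRIPTION

The system and the constraint are

$$x_{k+1}=Ax_k+Bu_k+\omega_k,\tag{1}$$

$$\sum_{k=0}^\infty\gamma^k\,\mathbb P(\|Cx_k\|\ge1)\le e,\tag{2}$$

where $x_k\in\mathbb R^{n_x}$, $\gamma\in(0,1)$, and the $\omega_k$ are i.i.d. with mean zero and covariance $W$. As in [2], the state and input references are zero. The stage cost is $\ell_k:=\|x_k\|_Q^2+\|u_k\|_R^2$ with $Q\succcurlyeq0$ and $R\succ0$, and the average cost is

$$\bar J:=\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E[\ell_k].$$

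Whenever we give a value for $\bar J$, existence of the limit is part of the claim. The controller uses a horizon $N\ge2$ and a fixed gain $K$.

**Assumption 1.** $(A,B)$ is controllable, $(A,Q^{1/2})$ is observable, $\Phi:=A+BK$ is strictly stable, and the rational matrix $C(zI-A)^{-1}B$ has full column rank.

**Assumption 2.** $\omega_k$ has a density that is continuous, bounded and everywhere positive.

Assumption 1 holds throughout. It adds only the rank condition, left invertibility, to the assumptions of [1]. Assumption 2 is used only where stated.

### A. The MPC law

We use the parametrisation of [2]. Given $c=(c^{(0)},\dots,c^{(N-1)})$, with $c^{(i)}:=0$ for $i\ge N$, the nominal predictions are $\bar x_0=x$, $\bar u_i=K\bar x_i+c^{(i)}$ and $\bar x_{i+1}=\Phi\bar x_i+Bc^{(i)}$. Let

$$P=\Phi^TP\Phi+Q+K^TRK,\qquad \widetilde P=\gamma\Phi^T\widetilde P\Phi+C^TC,$$

$$F:=RK+B^TP\Phi,\quad S:=R+B^TPB,\quad \widetilde F:=B^T\widetilde P\Phi,\quad D:=B^T\widetilde PB.$$

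Note that $F=0$ if and only if $K=K_{LQ}$. By telescoping, the predicted cost and constraint function are

$$J(x,c):=\sum_{i\ge0}\bigl(\|\bar x_i\|_Q^2+\|\bar u_i\|_R^2\bigr)=\|x\|_P^2+\sum_{i<N}\bigl(2c^{(i)T}F\bar x_i+\|c^{(i)}\|_S^2\bigr),\tag{3}$$

$$G(x,c):=\sum_{i\ge0}\gamma^i\|C\bar x_i\|^2=\|x\|_{\widetilde P}^2+\sum_{i<N}\gamma^{i+1}\bigl(2c^{(i)T}\widetilde F\bar x_i+\|c^{(i)}\|_D^2\bigr).\tag{4}$$

Chebyshev's inequality bounds the predicted left side of (2) by $G+\bar\varepsilon$, where $\bar\varepsilon:=\frac{\gamma}{1-\gamma}\operatorname{tr}(W\widetilde P)$. Define the shift $Ec:=(c^{(1)},\dots,c^{(N-1)},0)$.

**Algorithm 1** ([1]). Set $\varepsilon_0=e$. For $k=0,1,\dots$:

(i) If $k>0$, set $\varepsilon_k=G(x_k,Ec_{k-1})+\bar\varepsilon$.

(ii) Let $c_k$ minimise $J(x_k,c)$ subject to $G(x_k,c)+\bar\varepsilon\le\varepsilon_k$.

(iii) Apply $u_k=Kx_k+c_k^{(0)}$.

We call $e$ *feasible* if step (ii) is feasible at $k=0$. In that case (2) holds and the average cost is at most $\operatorname{tr}(WP)$ [1, Theorems 2 and 6].

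### B. The closed loop as a Markov chain

Completing squares gives matrices $L$, $M$, $H$ and $\widetilde H$ such that

$$J(x,c)=J(x,Lx)+\|c-Lx\|_H^2,\qquad G(x,c)=G(x,Mx)+|c-Mx|^2,$$

where $|c|:=\|c\|_{\widetilde H}$. We have $H\succ0$ because $R\succ0$, and $\widetilde H\succ0$ by left invertibility. Write the slack as $r_k^2:=\varepsilon_k-\bar\varepsilon-G(x_k,Mx_k)$ with $r_k\ge0$, and define

$$c^*(x,r):=\arg\min_c\{\|c-Lx\|_H:\ |c-Mx|\le r\},\qquad \Theta(x,\hat c):=c^*(x,|\hat c-Mx|).$$

Algorithm 1 then reads

$$c_k=c^*(x_k,r_k),\qquad r_{k+1}=|Ec_k-Mx_{k+1}|,\tag{5}$$

so that $c_{k+1}=\Theta(x_{k+1},Ec_k)$.

The maps $c^*$ and $\Theta$ are positively homogeneous of degree one, and they are continuous by Berge's maximum theorem. Since $Mx$ is always feasible, $\|c^*(x,r)\|\le b_0\|x\|$ for some $b_0$. Hence $z_k:=(x_k,c_k)$ is a Markov chain on $\mathcal Z:=\{(x,c):\|c\|\le b_0\|x\|\}$, and $\ell_k=\ell(z_k)$ for a quadratic form $\ell$.

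**Lemma 1.**

(a) There are a positive definite quadratic form $U$ and $\theta\in(0,1)$ such that

$$U(z_{k+1})^{1/2}\le\theta\,U(z_k)^{1/2}+b\|\omega_k\|.\tag{6}$$

This remains true if the thresholds in step (i) are increased. In particular, $\{\|z_k\|^2\}$ is uniformly integrable and $\mathbb E\|z_k\|^2\le b(1+\theta^{2k}\|x_0\|^2)$.

(b) Every invariant probability law $\pi$ has finite second moments and satisfies $\pi(\ell)\le\operatorname{tr}(WP)$. Equality holds if and only if $c=0$ $\pi$-almost surely.

(c) Let $\mathcal A$ be a property of the path $\{z_k\}$ that is unaffected by deleting initial terms. If its probability is bounded away from zero for $z_0$ in each bounded set, then it has probability one.

*Proof.* (a) Choose $\Lambda$ so that $A_o:=A-\Lambda Q^{1/2}$ is strictly stable. Then $Ax+Bu=A_ox+\Lambda Q^{1/2}x+Bu$. By Young's inequality, a small multiple $Y\succ0$ of a Lyapunov matrix for $A_o$ satisfies

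$$\|Ax+Bu\|_Y^2\le\|x\|_Y^2-\eta\|x\|^2+\|x\|_Q^2+\|u\|_R^2$$

for some $\eta>0$. Put $U(x,c):=J(x,c)+\|x\|_Y^2$ and $\bar x:=Ax_k+Bu_k$. Since $J(\bar x,Ec_k)=J(z_k)-\ell_k$ and $z_k\in\mathcal Z$,

$$U(\bar x,Ec_k)\le U(z_k)-\eta\|x_k\|^2\le\theta^2U(z_k)$$

for some $\theta<1$. Feasibility of $Ec_k$ gives $U(z_{k+1})\le U(\bar x+\omega_k,Ec_k)$, and (6) follows from the triangle inequality. The remaining claims follow by iterating (6), because $\sum_j\theta^j\|\omega_j\|$ is square integrable.

(b) Under $\pi$, (6) shows that $U^{1/2}$ is stochastically dominated by $b\sum_j\theta^j\|\omega_j\|$. Also $\mathbb E_0J(x_1,Ec_0)=J(z_0)-\ell_0+\operatorname{tr}(WP)$, so stationarity gives

$$\operatorname{tr}(WP)-\pi(\ell)=\mathbb E\bigl[J(x_1,Ec_0)-J(x_1,c_1)\bigr]\ge0.$$

The minimiser is unique, so equality holds exactly when $c_{k+1}=Ec_k$ almost surely. As $E^N=0$, this is equivalent to $c=0$.

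(c) By Fatou's lemma, $\liminf_k\|z_k\|<\infty$ almost surely. Therefore $\limsup_k\mathbb P(\mathcal A\mid z_0,\dots,z_k)>0$ almost surely. By Lévy's zero–one law these conditional probabilities converge to the indicator of $\mathcal A$. ∎

### C. Delay lines

Our constructions use the following system. Its state consists of blocks $s_d,\dots,s_0,y\in\mathbb R^n$ with $d\ge1$, its input is $(u',u'')$, and its nominal dynamics are

$$s_d^+=u',\qquad s_j^+=s_{j+1}\ \ (j<d),\qquad y^+=s_0+u''.$$

We take $Q=C=I$, $R=\rho I$ and $N=d+1$. The gain $K$ sets $u'=0$ and $u''=-(1-\kappa)s_0$, where $\kappa\in[0,1)$. Assumption 1 is satisfied.

In a prediction, the current block $s_j$ reaches $y$ at step $j+1$. Its value there is $y_j=\kappa s_j+c''^{(j)}$, which can be chosen freely. The perturbations of $u'$ add separate positive definite terms to $J$ and $G$, so they vanish at the optimum. Step (ii) therefore minimises $\sum_{j=0}^d(\rho\|y_j-s_j\|^2+\|y_j\|^2)$ subject to $\sum_{j=0}^d\gamma^{j+1}\|y_j\|^2\le r^2$. For $r>0$, with Lagrange multiplier $\mu\ge0$, the solution is

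$$y_j=\phi(\gamma^j\mu)\,s_j,\qquad \phi(\mu):=\frac{\rho}{1+\rho+\gamma\mu}.\tag{7}$$

When several delay lines share one constraint, (7) holds for each of them with a common $\mu$.

## III. ERGODICITY FOR REGULAR GAINS

We call $K$ *regular* if $E\Theta(x,0)\ne0$ for some $x$. This means that, given exactly the threshold that $K$ itself requires, the optimiser sometimes alters an input other than the first.

For $\mu\ge0$, the minimiser of $J+\mu G$ over $c$ is $L_\mu x$, where

$$L_\mu:=(H+\mu\widetilde H)^{-1}(HL+\mu\widetilde HM).$$

This matrix is rational in $\mu$. Hence, if $EL\ne0$, then $EL_\mu$ cannot vanish on an interval.

**Lemma 2.** Let $A$ be nonsingular and $K\ne K_{LQ}$. Then $EL\ne0$. If also $\Phi$ is nonsingular and $(\Phi,C)$ is observable, then $K$ is regular.

*Proof.* If $EL_\mu=0$, write $L_\mu x=(\Delta x,0,\dots,0)$. By (3)–(4), stationarity in $c^{(0)}$ and $c^{(1)}$ gives

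$$F+S\Delta+\mu\gamma(\widetilde F+D\Delta)=0,\qquad (F+\mu\gamma^2\widetilde F)(\Phi+B\Delta)=0.\tag{8}$$

For $\mu=0$, the first equation gives $\Phi+B\Delta=(I+BR^{-1}B^TP)^{-1}A$, which is nonsingular. The second then forces $F=0$, which is excluded. Thus $EL\ne0$.

Under the additional hypotheses, $\widetilde P\succ0$ and $\widetilde F\ne0$, so $M\ne0$. Suppose that $K$ is not regular. Define the symmetric matrix $\Gamma_\mu$ by $x^T\Gamma_\mu x=G(x,L_\mu x)-G(x,0)$. By Lagrangian sufficiency, $\Theta(x,0)=L_\mu x$ whenever $x^T\Gamma_\mu x=0$. Also $\Theta(x,0)=Lx$ whenever $x^T\Gamma_0x\le0$.

Since $EL\ne0$, the last set has empty interior. Hence $\Gamma_0\succcurlyeq0$ and $\Gamma_0\ne0$. No $\Gamma_\mu$ is indefinite, because the null cone of an indefinite form spans the space, and $EL_\mu$ would then vanish on an interval. As $\mu\to\infty$, we have $\Gamma_\mu\to-M^T\widetilde HM$. So $\operatorname{tr}\Gamma_\mu=0$ for some $\mu>0$. For this $\mu$ we obtain $\Gamma_\mu=0$ and $EL_\mu=0$.

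The identity $\Gamma_\mu=0$ says that $(\Phi+B\Delta)^T\widetilde P(\Phi+B\Delta)=\Phi^T\widetilde P\Phi$, so $\Phi+B\Delta$ is nonsingular. Then (8) gives $F=-\mu\gamma^2\widetilde F$ and $\mu\gamma(1-\gamma)\widetilde F=-(S+\mu\gamma D)\Delta$. Consequently

$$0=\Delta^T\widetilde F+\widetilde F^T\Delta+\Delta^TD\Delta=-\Delta^T\Bigl[\frac{2S}{\mu\gamma(1-\gamma)}+\frac{1+\gamma}{1-\gamma}D\Bigr]\Delta .$$

Thus $\Delta=0$ and $\widetilde F=0$, a contradiction. ∎

The conditions on $\Phi$ fail only on an algebraic set of gains. This set is proper, since the conditions hold when the eigenvalues of $\Phi$ are placed away from the origin and from the finitely many invariant zeros. For nonsingular $A$, almost every stabilising gain is therefore regular.

The controller forgets its past when the state passes close to the origin. For $\delta>0$, let

$$\mathcal N_\delta:=\{x:\ \|x\|\le1,\ |(L-M)x|+|Mx|\le\delta\},$$

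and let $\nu_\delta$ be the law of $(x,Lx)$ with $x$ uniform on $\mathcal N_\delta$. If $|Ec_k|\ge\delta$ and $x_{k+1}\in\mathcal N_\delta$, then (5) gives $c_{k+1}=Lx_{k+1}$. Under Assumption 2, every bounded set $\mathcal C\subset\{z\in\mathcal Z:|Ec|\ge\delta\}$ therefore has a constant $\beta>0$ with

$$\mathbb P(z_{k+1}\in\cdot\mid z_k=z)\ge\beta\,\nu_\delta(\cdot),\qquad z\in\mathcal C.\tag{9}$$

**Theorem 3.** Let Assumption 2 hold and let $K$ be regular. Then $\{z_k\}$ has a unique invariant law $\pi$, and there is $\theta_1<1$ such that

$$|\mathbb E\varphi(z_k)-\pi(\varphi)|\le b\,\theta_1^k(1+\|x_0\|^2)\tag{10}$$

for every feasible $e$ and every measurable $\varphi$ with $|\varphi(z)|\le1+\|z\|^2$. The average cost is $\bar J=\pi(\ell)<\operatorname{tr}(WP)$. The stationary probability $\pi(c\ne Lx)$ that the constraint alters the solution is zero if and only if

$$|(L-M)x'|\le|ELx-Mx'|\quad\text{for all }x,x'.\tag{11}$$

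*Proof.* We use Harris' theorem [9, Theorem 1.2]. Suppose a kernel $\mathcal P$ satisfies $\mathcal PU\le\theta'U+b$ with $\theta'<1$, and on each sublevel set of $U$ dominates a positive multiple of one probability measure. Then it has a unique invariant law, and convergence is geometric in the norm weighted by $1+U$.

We apply this to the two-step kernel. The drift condition follows from (6). Choose $\hat x$ with $E\Theta(\hat x,0)\ne0$. By homogeneity and continuity,

$$a^{-1}E\Theta(a\hat x+v,\hat c)\to E\Theta(\hat x,0)\qquad(a\to\infty),$$

uniformly for $\|v\|\le1$ and bounded $\hat c$. Given a bounded set of initial conditions, we can thus fix $a$ so that $\|x_1-a\hat x\|\le1$ implies $|Ec_1|\ge1$. This event has probability bounded below, and on it $z_1$ is bounded. Then (9) gives the required domination. By uniqueness, the invariant law of the two-step kernel is invariant for the chain itself, and (10) follows.

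If $c=0$ held $\pi$-almost surely, then $\Theta(x_1,0)=0$ almost surely. Since $x_1$ has a positive density, $\Theta(\cdot,0)$ would vanish identically, contradicting regularity. Lemma 1(b) gives $\pi(\ell)<\operatorname{tr}(WP)$.

In the stationary regime, $(x_0,x_1)$ has a positive density. So $\pi(c\ne Lx)=0$ implies (11), by (5) and continuity. Conversely, (11) makes the set $\{c=Lx\}$ invariant, and (10) shows that this set carries $\pi$. ∎

Setting $x=0$ shows that (11) fails whenever $G(x',Lx')>G(x',0)$ for some $x'$. In that case the controller forgets the value of $e$, but the constraint continues to act with positive probability.

For $K=K_{LQ}$ we have $L=0$, and $c_{k+1}=0$ whenever $x_{k+1}$ lies in the half-space $(Ec_k)^T\widetilde HMx\le0$. The value $c=0$ is absorbing. Under Assumption 2, Lemma 1(c) therefore shows that the convergence in [1, Lemma 3] takes place in finite time almost surely.

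## IV. GAINS THAT MINIMISE THE CONSTRAINT FUNCTION

In this section we assume that $\widetilde F=0$ and $K\ne K_{LQ}$. By (4), no perturbation of such a gain can reduce $G$, which makes it a natural choice when feasibility is the main concern. If $CB$ is square and nonsingular and the system is minimum phase, an example is the minimum variance gain $K=-(CB)^{-1}CA$. For this gain $C\Phi=0$ and $\widetilde P=C^TC$ for every $\gamma$.

### A. Collapse and persistence of the slack

We now have $M=0$ and $|c|^2=\sum_i\gamma^{i+1}\|c^{(i)}\|_D^2$. Zero slack is absorbing, and for $r_k>0$ equation (5) becomes

$$r_{k+1}=g(x_k,r_k)\,r_k,\qquad g(x,r):=|Ec^*(x,r)|/r\le\gamma^{-1/2}.\tag{12}$$

For $r>0$, the optimality conditions for $c=c^*(x,r)$ are

$$F\Phi^ix+(Hc)^{(i)}+\mu\gamma^{i+1}Dc^{(i)}=0,\qquad i=0,\dots,N-1,\tag{13}$$

with $\mu\ge0$, and $|c|=r$ if $\mu>0$. Suppose $r\to0$ while the state tends to a point $x$ with $Fx\ne0$. Then $\mu c^{(i)}\to-\gamma^{-i-1}D^{-1}F\Phi^ix$. Hence $g$ extends continuously to $(x,0)$, with

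$$g(x,0)^{-2}=\gamma\Bigl(1+\frac{a_0(x)}{\sum_{i=1}^{N-1}\gamma^{-i}a_i(x)}\Bigr),\qquad a_i(x):=\|F\Phi^ix\|_{D^{-1}}^2,\tag{14}$$

where $g(x,0)=0$ if the denominator vanishes.

Extend $\{\omega_k\}$ to negative times by independent copies. Let $\xi_k:=\sum_{j\ge0}\Phi^j\omega_{k-1-j}$ be the stationary state under $u=Kx$, and write $\xi:=\xi_0$. Then

$$x_k-\xi_k=\Phi^k(x_0-\xi_0)+\sum_{j<k}\Phi^{k-1-j}Bc_j^{(0)}.\tag{15}$$

The Lyapunov exponent of the slack is

$$\lambda:=\mathbb E\log g(\xi,0)\in[-\infty,\infty).$$

Since $g$ can vanish, we first bound the loss of slack in a single step.

**Lemma 4.** Let Assumption 2 hold, $F\Phi\ne0$ and $EL\ne0$. Then for all $\bar x$ and all $r>0$,

$$\mathbb E\bigl[(\log g(\bar x+\omega_0,r))^2\bigr]\le b(1+\|\bar x\|^2+r^2).$$

*Proof.* The function $\psi(v):=g(v,1)^2$ is bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. We use two standard facts [10, Ch. 2]: a semialgebraic set with empty interior has measure zero, and the graph of a semialgebraic function lies in the zero set of a nonzero polynomial.

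*Step 1: $\psi>0$ almost everywhere.* Otherwise $\psi$ vanishes on a nonempty open set $\mathcal O$. Shrinking $\mathcal O$, we may assume that either $|Lv|<1$ or $|Lv|>1$ throughout it. In the first case $EL=0$, which is excluded. In the second, take $v_0\in\mathcal O$ with multiplier $\mu_0>0$. For $(v,\mu)$ near $(v_0,\mu_0)$, the point $v':=v/|L_\mu v|$ lies in $\mathcal O$ and has $c^*(v',1)=L_\mu v'$. So $EL_\mu=0$ on an interval, again contradicting $EL\ne0$.

*Step 2: a pointwise bound.* Let $\sum_jq_j(v)\psi(v)^j=0$ be a nontrivial polynomial identity. Dividing by a power of $\psi$, we obtain an identity with $q_0\not\equiv0$ that holds almost everywhere. Thus $|q_0(v)|\le b(1+\|v\|)^p\psi(v)$ almost everywhere, for some $p$. Put $p_0:=\deg q_0$ and $\hat q_r(x):=r^{p_0}q_0(x/r)$. By homogeneity,

$$g(x,r)^2=\psi(x/r)\ge\frac{|\hat q_r(x)|}{b\,r^{p_0}(1+\|x\|/r)^p}\quad\text{for almost every }x.\tag{16}$$

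Choose $b_1$ so that $\|Hc\|\le b_1|c|/2$ for all $c$. If $\|F\Phi x\|\ge b_1r$, then (13) gives $\mu\gamma^2\|Dc^{(1)}\|\ge\|F\Phi x\|/2$ and $\mu|c|\le b\|x\|$. Hence $|c|=r$ and $g(x,r)\ge\|F\Phi x\|/(b\|x\|)$. If instead $\|F\Phi x\|<b_1r$, we use $\|x\|/r\le b_1\|x\|/\|F\Phi x\|$ in (16). In both cases, for almost every $x$,

$$|\log g(x,r)|\le b\bigl(1+r+\|x\|+\log^-\|F\Phi x\|+\log^-|\hat q_r(x)|\bigr).\tag{17}$$

*Step 3: integrability.* We may assume $p_0\ge1$, since otherwise the last term of (17) is constant. The polynomials $q(\omega):=\hat q_r(\bar x+\omega)$ all have the same leading homogeneous part. After a fixed rotation, each has degree $p_0$ in the first coordinate, with the same constant leading coefficient $\alpha\ne0$. Fix the other coordinates and factorise. The set where $|q|\le|\alpha|\delta^{p_0}$ lies within distance $\delta$ of the roots, so it has length at most $2p_0\delta$. As the density is bounded, for every $\varrho>0$,

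$$\mathbb P\bigl(|q(\omega_0)|\le|\alpha|\delta^{p_0}\bigr)\le\operatorname{tr}(W)\varrho^{-2}+b\varrho^{n_x-1}\delta.$$

The choice $\varrho=\delta^{-1/(n_x+1)}$ shows that $\log^-|q(\omega_0)|$ has an exponential tail, uniformly in $\bar x$ and $r$. The same argument applies to a nonzero component of $F\Phi x$. The result now follows from (17). ∎

**Theorem 5.** Let Assumption 2 hold, $\widetilde F=0$ and $K\ne K_{LQ}$.

(a) If $\lambda<0$, then for every $x_0$ and every feasible $e$,

$$\limsup_{k\to\infty}\frac1k\log\|u_k-Kx_k\|\le\lambda\ \text{ almost surely},\qquad \bar J=\operatorname{tr}(WP).$$

(b) If $\lambda>0$ and $EL\ne0$, there is a constant $J_+<\operatorname{tr}(WP)$ such that $\bar J=J_+$ whenever $Ec_0\ne0$.

*Proof.* (a) By (15) there is $b_2$ such that $\|x_k-\xi_k\|\le b_2\delta$ whenever $\|x_0-\xi_0\|\le2\delta$ and $r_j\le\delta$ for all $j<k$. Define

$$\psi_\delta(\xi):=\sup\{\log g(x,r):\ \|x-\xi\|\le b_2\delta,\ 0<r\le\delta\}.$$

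This function is bounded above, and it decreases to $\log g(\xi,0)$ almost surely as $\delta\downarrow0$. Fix $\lambda'\in(\lambda,0)$ and choose $\delta$ with $\mathbb E\psi_\delta(\xi)<\lambda'$. By the ergodic theorem,

$$Z:=\sup_{k\ge0}\sum_{j=0}^{k-1}\bigl(\psi_\delta(\xi_j)-\lambda'\bigr)<\infty\quad\text{almost surely}.$$

Since $\xi_0$ has a positive density, the event $\{Z\le\zeta,\ \|\xi_0\|\le\delta\}$ has positive probability for some $\zeta\ge0$. If $\|x_0\|\le\delta$ and $r_0\le\delta\exp(-\zeta)$, then on this event (12) gives $r_k\le\delta\exp(\lambda'k)$ for all $k$, by induction.

From any bounded set, such a starting point is reached in two steps with probability bounded below. Indeed $r_2=|Ec_1|\le b\|x_1\|$, so it suffices that $x_1$ and $x_2$ are small. Lemma 1(c) now gives $\limsup_kk^{-1}\log r_k\le\lambda'$ almost surely. Letting $\lambda'\downarrow\lambda$ and using $|c_k|\le r_k$ proves the first claim.

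By (15), $x_k-\xi_k\to0$ almost surely. Uniform integrability then gives $\mathbb E\ell_k\to\mathbb E\|\xi\|_{Q+K^TRK}^2=\operatorname{tr}(WP)$.

(b) Since $\lambda>0$, we have $F\Phi\ne0$. By Lemma 4, the chain almost surely never leaves $\mathcal Z_+:=\{z\in\mathcal Z:Ec\ne0\}$. Let $z_0\in\mathcal Z_+$ and put $X_k:=\log g(x_k,r_k)$ for $k\ge1$. As $r_k$ is known at time $k-1$, Lemmas 1 and 4 show that each $X_k$ is square integrable and $\limsup_k\mathbb EX_k^2\le b_3$, with $b_3$ independent of $z_0$.

Fix $a:=4b_3/\lambda$ and define

$$\psi^j(\xi):=\inf_{x,\;r>0}\bigl\{\max\{\log g(x,r),-a\}+j(\|x-\xi\|+r)\bigr\}.$$

These functions are uniformly bounded, and they increase almost surely to $\max\{\log g(\xi,0),-a\}$ as $j\to\infty$. Choose $j$ with $\mathbb E\psi^j(\xi)\ge3\lambda/4$. Since $X_k\ge\max\{X_k,-a\}-X_k^2/a$,

$$X_k\ge\psi^j(\xi_k)-j(\|x_k-\xi_k\|+r_k)-X_k^2/a.$$

Summing over $k$ and using (15) gives

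$$\frac1T\,\mathbb E\log\frac{r_{T+1}}{r_1}\ge\frac\lambda2-\frac bT\sum_{k=1}^T\mathbb Er_k-o(1).$$

The upper limit of the left side is nonpositive, because $\mathbb Er_k$ is bounded. Hence $\liminf_TT^{-1}\sum_{k<T}\mathbb E|Ec_k|\ge3\delta$ for some $\delta>0$ independent of $z_0$.

Let $\mathcal C:=\{z\in\mathcal Z:|Ec|\ge\delta,\ \|z\|\le\varrho\}$. Then $|Ec|\le\delta+b\varrho\mathbf 1_{\mathcal C}(z)+b\|z\|^2/\varrho$. By Lemma 1(a), for sufficiently large $\varrho$ there is $\eta>0$ such that

$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb P(z_k\in\mathcal C)\ge\eta\quad\text{for all }z_0\in\mathcal Z_+.\tag{18}$$

In particular, $\mathcal C$ is reached with probability at least $\eta$ from every point of $\mathcal Z_+$. By Lévy's zero–one law it is reached almost surely. By (9), $\mathcal C$ is a small set.

We finish with three standard facts [11, Chs. 9, 17, 18]. A chain that reaches a small set almost surely from every state is Harris recurrent. If such a chain has no invariant probability law, its mean occupation frequencies of small sets tend to zero. If it has one, time averages of integrable functions converge almost surely from every initial state. Thus (18) gives an invariant law $\pi_+$ on $\mathcal Z_+$, and uniform integrability gives $\bar J=\pi_+(\ell)=:J_+$. Lemma 1(b) shows that $J_+<\operatorname{tr}(WP)$. ∎

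The hypothesis $EL\ne0$ is automatic when $A$ is nonsingular. Under this hypothesis, Step 1 above shows that $Ec_0\ne0$ for almost every $x_0$, given any $r_0>0$. The condition $Ec_0\ne0$ cannot be dropped, since otherwise $u_k=Kx_k$ for all $k\ge1$.

The loss of performance in (a) is robust to small changes of gain. Let regular gains $K_j$ converge to a gain $K$ with $\lambda<0$. The constants in (6) are locally uniform in the gain, so the invariant laws are tight and have uniformly integrable second moments. The transition map is jointly continuous in the state, disturbance and gain. Every limit law is therefore invariant for $K$, and by the proof of (a) it is the law of $(\xi,0)$. Hence the average costs converge to $\operatorname{tr}(WP)$.

### B. Critical discount factor and horizon

We next relate the sign of $\lambda$ to the design parameters.

**Theorem 6.** Let the hypotheses of Theorem 5 hold.

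(a) For the minimum variance gain with $F\Phi\ne0$, there is $\gamma_c\in(0,1)$, nondecreasing in $N$, such that $\lambda>0$ for $\gamma<\gamma_c$ and $\lambda<0$ for $\gamma>\gamma_c$.

(b) If the disturbance is Gaussian, then $\lambda<0$ for every system and every cost whenever

$$\gamma+\frac{(N-2)^{N-2}}{(N-1)^{N-1}}\,\gamma^N>1\qquad(0^0:=1).\tag{19}$$

(c) If $\gamma^{N-1}(1+\gamma)<1$, there is a system with Gaussian disturbances for which $\lambda>0$ and $EL\ne0$.

*Proof.* (a) Here $F$, $\Phi$, $D$ and $\xi$ do not depend on $\gamma$ or $N$. The logarithm of the bracket in (14) is positive almost surely, increasing in $\gamma$ and nonincreasing in $N$. It is at most $\log(1+a_0/a_1)$, which is integrable by Step 3 of Lemma 4 applied to $\xi$. So $\lambda$ is continuous and strictly decreasing in $\gamma$, and nondecreasing in $N$. It tends to $+\infty$ as $\gamma\to0$ and to a negative limit as $\gamma\to1$.

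(b) If $F\Phi=0$ then $\lambda=-\infty$, so assume $F\Phi\ne0$. Put

$$p:=N-1,\qquad\vartheta:=1-1/p,\qquad q:=\gamma^p\vartheta^{p-1},\qquad V(x):=\sum_{i=0}^{p-1}\vartheta^ia_i(x).$$

Since $V(\Phi x)=\sum_{i=1}^p\vartheta^{i-1}a_i(x)$, we have

$$a_0(x)\ge V(x)-\vartheta V(\Phi x),\qquad q\sum_{i=1}^p\gamma^{-i}a_i(x)\le V(\Phi x).$$

With $X:=\log V(\xi)-\log V(\Phi\xi)$, equation (14) therefore gives

$$-2\lambda\ge\log\gamma+\mathbb E\log\bigl(1-q\vartheta+q\exp X\bigr).$$

Anderson's inequality [12] states that translating a centred Gaussian vector cannot increase the probability of a symmetric convex set. The sublevel sets of $V$ are symmetric and convex, and $\xi$ has the law of $\Phi\xi+\omega_0$, where the two terms are independent. Hence $\mathbb EX\ge0$. The integrand above is convex and increasing in $X$, so Jensen's inequality yields $\exp(-2\lambda)\ge\gamma(1+q/p)$. This is the left side of (19).

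(c) Take a delay line with $d=N-1$ and $\kappa=0$. Then $\widetilde F=0$, $EL\ne0$ and $a_i=\rho^2\|s_i\|^2$. Let the disturbance have independent Gaussian blocks, with covariance $I$ on $s_d$ and $\eta^2I$ elsewhere. In the stationary regime, $s_i$ has covariance $\sigma_i^2I$ with $\sigma_i^2=1+(d-i)\eta^2$.

For positive weights $w_i$, concavity of the logarithm gives

$$\mathbb E\log(\chi_n^2/n)\le\mathbb E\log\frac{\sum_iw_i\|s_i\|^2}{n\sum_iw_i\sigma_i^2}\le0,$$

and the left side tends to zero as $n\to\infty$. Thus, as $n\to\infty$ and $\eta\to0$,

$$\exp(2\lambda)\to\frac{1-\gamma^d}{\gamma(1-\gamma^{d+1})}.$$

This exceeds one exactly when $\gamma^d(1+\gamma)<1$. ∎

For $N=2$, parts (b) and (c) meet at $\gamma=(\sqrt5-1)/2$. As $\gamma\to1$, they show that the shortest horizon at which some Gaussian system avoids collapse lies between

$$\frac{0.278\ldots-o(1)}{1-\gamma}\qquad\text{and}\qquad\frac{\log2+o(1)}{1-\gamma},$$

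where $0.278\ldots$ is the solution of $a\exp(a+1)=1$.

The order $1/(1-\gamma)$ has a simple interpretation. Slack allocated to later inputs is multiplied by $1/\gamma$ at each step, whereas slack allocated to the first input is spent. A short horizon makes the controller spend faster than the remainder can grow.

## V. MEMORY OF THE INITIAL THRESHOLD

Theorem 3 might suggest that $e$ is forgotten on the time scale $1/(1-\gamma)$ of the constraint. The next result shows that this is false, and that Assumption 2 cannot be omitted from that theorem.

**Theorem 7.** Let $\gamma\in(0,1)$, an integer $m\ge2$ and $\Lambda>1$ be given. There are a horizon $N$ and constants $b,\alpha>0$ with the following property. For every $n\ge1$ there are a system with $n_x=m(N+1)n$, a regular gain and an initial state such that:

(a) For some symmetric disturbance law with a bounded, compactly supported density, there are feasible thresholds $e_1>\dots>e_m$ and intervals $[\underline\ell_l,\overline\ell_l]\subset(0,\infty)$ with $\underline\ell_{l+1}\ge\Lambda\overline\ell_l$. If $e=e_l$, then almost surely $\ell_k\in[\underline\ell_l,\overline\ell_l]$ for all $k$.

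(b) For some nondegenerate Gaussian disturbance law, there are $m$ feasible thresholds for which the laws of $z_k$ are pairwise at total variation distance at least $1-bk\exp(-\alpha n)$, for all $k$.

*Proof.* We use $m$ delay lines in parallel, all with the same $d$ and $\kappa$. Line $i$ has input weight $\rho_i:=\gamma\tau^i-1$, and $\phi_i$ denotes the corresponding function in (7). Its first block is driven by a disturbance of squared norm close to $nw^i$. The parameters $d,w,\tau,\kappa$ and a tolerance $\eta$ are chosen in that order, independently of $n$.

*Step 1: the slack recursion.* Let $\omega_j^i$ denote the current disturbance on block $s_j^i$. When the constraint is active, (5) and (7) give

$$r_k^2=\sum_{i=1}^m\sum_{j=0}^d\gamma^{j+1}\phi_i(\gamma^j\mu)^2\|s_j^i\|^2,\tag{20}$$

$$r_{k+1}^2=\sum_{i=1}^m\Bigl[\sum_{j=1}^d\gamma^j\bigl\|\phi_i(\gamma^j\mu)s_j^i+\kappa\omega_{j-1}^i\bigr\|^2+\gamma^{d+1}\kappa^2\|\omega_d^i\|^2\Bigr].\tag{21}$$

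Consider first the ideal case in which $\|s_j^i\|^2=\|\omega_d^i\|^2=nw^i$ and all other disturbance blocks vanish. Put $f(\mu):=\sum_iw^i\phi_i(\mu)^2$. Then

$$\frac{r_k^2}n=\beta(\mu):=\sum_{j=0}^d\gamma^{j+1}f(\gamma^j\mu),\qquad \frac{r_{k+1}^2-r_k^2}n=\iota-h(\mu),\tag{22}$$

where

$$\iota:=\gamma^{d+1}\kappa^2\sum_iw^i,\qquad h(\mu):=\gamma f(\mu)-(1-\gamma)\sum_{j=1}^d\gamma^jf(\gamma^j\mu).$$

Both $r_k^2$ and $r_{k+1}^2$ are strictly decreasing in $\mu$. Hence $r_{k+1}^2/n=\Psi(r_k^2/n)$ for a continuous increasing map $\Psi$ on $(0,\beta(0))$.

*Step 2: invariant intervals.* Choose $d$ with $\gamma^d(1+\gamma)<1$. Let $h_0$ be defined as $h$, but with $f(\mu)$ replaced by $(1+\mu)^{-2}$. Then

$$h_0(0)=\gamma^{d+1}>0,\qquad\lim_{a\to\infty}a^2h_0(a)=1+\gamma-\gamma^{-d}<0.$$

So there are $0<\alpha_1<\alpha_2$ with $h_0(\alpha_1)>0>h_0(\alpha_2)$. For fixed $a>0$ and $l\in\{1,\dots,m\}$, as $\tau\to\infty$,

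$$f(a\tau^l)\to\frac{w^l}{(1+a)^2}+\sum_{i>l}w^i,\qquad h(a\tau^l)\to w^lh_0(a)+\gamma^{d+1}\sum_{i>l}w^i.$$

Choose $w\in(0,1)$ so small that the last limit is negative at $a=\alpha_2$ for every $l$. Then, for all large $\tau$ and all sufficiently small $\kappa>0$,

$$h(\alpha_1\tau^l)>\iota>h(\alpha_2\tau^l),\qquad l=1,\dots,m.$$

By (22) and monotonicity, $\Psi$ maps each interval $\mathcal I_l:=[\beta(\alpha_2\tau^l),\beta(\alpha_1\tau^l)]$ into its interior. For $\tau>\alpha_2/\alpha_1$ these intervals are disjoint, and $\mathcal I_{l+1}$ lies below $\mathcal I_l$.

*Step 3: cost levels.* The input cost divided by $n$ is $\sum_i\rho_iw^i(1-\phi_i(\mu))^2$. At $\mu=a\tau^l$ this equals

$$\tau^l\bigl(\gamma w^la^2(1+a)^{-2}+o(1)\bigr)\qquad(\tau\to\infty),$$

uniformly for $a\in[\alpha_1,\alpha_2]$. The state cost divided by $n$ is bounded independently of $\tau$, since $\phi_i\le1$. There is therefore $b_4$, independent of large $\tau$, such that

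$$r_k^2/n\in\mathcal I_l\quad\Longrightarrow\quad2\tau^l/b_4\le\ell_k/n\le b_4\tau^l/2.$$

Fix $\tau\ge\Lambda b_4^2$ large enough for Steps 2 and 3, and then fix $\kappa\in(0,\phi_1(0))$ small enough for Step 2.

*Step 4: actual disturbances.* Let $\Omega$ be the set of disturbances for which each $\|\omega_d^i\|/\sqrt n$ is within $2\eta$ of $w^{i/2}$, and every other block has norm at most $2\eta\sqrt n$. Take an initial state with $\|s_j^i\|^2=nw^i$ and zero $y$ blocks.

The inputs $u'$ are always zero. So, as long as the disturbances lie in $\Omega$, each $\|s_j^i\|/\sqrt n$ remains within $2(d+1)\eta$ of $w^{i/2}$. As $\eta\to0$, the right side of (20) divided by $n$ converges to the strictly decreasing function $\beta$, uniformly in $\mu$, $n$ and $k$. The multiplier, the next slack (21) and the input cost therefore converge to their ideal values, with the last two divided by $n$. This convergence is uniform in $n$, $k$ and $r_k^2/n\in\bigcup_l\mathcal I_l$. The bound on the state cost divided by $n$ changes by $O(\eta)$.

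For small $\eta$, it follows by induction that $r_0^2/n\in\mathcal I_l$ implies

$$r_k^2/n\in\mathcal I_l,\qquad\ell_k\in[\underline\ell_l,\overline\ell_l]:=[n\tau^l/b_4,\;nb_4\tau^l],$$

whenever $\omega_0,\dots,\omega_{k-1}\in\Omega$.

Let $\mathcal G$ be the centred Gaussian law with independent blocks, having covariance $w^iI$ on $s_d^i$ and $\eta^2I$ elsewhere. Part (a) holds for $\mathcal G$ conditioned on $\Omega$, with $e_l$ chosen so that $r_0^2/n\in\mathcal I_l$. Chernoff's bound for chi-squared variables gives $\mathcal G(\Omega)\ge1-b\exp(-\alpha n)$. Since $\ell_k$ is a function of $z_k$ and the cost intervals are disjoint, a union bound over the first $k$ disturbances proves (b).

*Step 5: regularity.* Take a state with $s_0^1=s_1^1\ne0$ and all other blocks zero. Since $0<\kappa<\phi_1(0)$, the multiplier of $\Theta(x,0)$ is positive and satisfies $\phi_1(\mu)^2+\gamma\phi_1(\gamma\mu)^2=(1+\gamma)\kappa^2$. Hence $\phi_1(\gamma\mu)>\kappa$, so $c^{(1)}\ne0$. ∎

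Both collapse and memory can be avoided by holding back a small part of the initial threshold and releasing it gradually. Crediting an unused violation allowance is a familiar device for time-average constraints [13]. Unlike the gain selection of [2], the rule below keeps $K$ fixed.

**Theorem 8.** Let $\delta>0$ be such that $e-\delta$ is feasible. In Algorithm 1, set $\varepsilon_0=e-\delta$, and add $\delta_k:=\delta(\gamma^{-1/2}-1)\gamma^{-k/2}$ to $\varepsilon_k$ in step (i). Then, without Assumption 2, the constraint (2) holds and

$$\mathbb P(c_j\ne Lx_j\text{ for some }j\ge k)\le b(1+\|x_0\|^2)\gamma^{k/2}/\delta,\qquad k\ge1.$$

Moreover, $\bar J$ equals the average cost of the unconstrained receding horizon law $u=Kx+(Lx)^{(0)}$.

*Proof.* The shifted sequence remains feasible. As in [1, Theorem 5],

$$\gamma\mathbb E_k\varepsilon_{k+1}=G(z_k)+\bar\varepsilon-\|Cx_k\|^2+\gamma\delta_{k+1}\le\varepsilon_k-\|Cx_k\|^2+\gamma\delta_{k+1}.$$

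Multiply by $\gamma^k$, take expectations and sum. Since $\sum_{k\ge1}\gamma^k\delta_k=\delta$, we obtain $\sum_k\gamma^k\mathbb E\|Cx_k\|^2\le e$, which implies (2).

We have $r_j^2\ge\delta_j$, so $c_j\ne Lx_j$ requires $|(L-M)x_j|^2>\delta_j$. Markov's inequality, Lemma 1(a) and a union bound give the probability estimate.

Thus the linear law is applied from some finite time onwards, almost surely. This law is stabilising, by (6) with infinite thresholds. The difference between $x_k$ and the stationary state under this law therefore tends to zero, and uniform integrability gives the value of $\bar J$. ∎

## VI. NUMERICAL EXAMPLE

The following example can be evaluated without simulation. Let

$$A=\begin{bmatrix}0&1\\1&0.5\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q=C^TC,\quad R=1,$$

with $N=2$ and $\omega_k\sim\mathcal N(0,0.1I)$. The minimum variance gain is $K=[0\ \ {-1}]$. For this gain,

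$$P=\frac13\begin{bmatrix}7&2\\2&4\end{bmatrix},\qquad F=\tfrac23[1\ \ {-1}],\qquad F\Phi=-\tfrac23[1\ \ 0.5],$$

and $\xi$ has covariance $0.1\operatorname{diag}(1,8/3)$.

*Critical discount factor*: For a centred Gaussian vector $v\in\mathbb R^2$ with covariance $\Sigma$, integration in polar coordinates gives

$$\mathbb E\log\|v\|^2=\log\bigl(\operatorname{tr}\Sigma+2\sqrt{\det\Sigma}\bigr)+\mathbb E\log\chi_1^2.$$

Applying this to (14) yields

$$\exp(-2\lambda)=\gamma+\tfrac{6\sqrt6}5\gamma^{3/2}+\tfrac{11}5\gamma^2.$$

Hence $\gamma_c\approx0.304$, and $\lambda\approx-0.82$ at $\gamma=0.9$.

*Average costs*: For $\gamma=0.9$, Theorems 5 and 8 and the relevant Lyapunov and Riccati equations give the following values.

| Control law | $\bar J$ |
|---|---|
| Algorithm 1, any feasible $e$ | 0.3667 |
| Algorithm 1 modified as in Theorem 8 | 0.3132 |
| LQ-optimal law | 0.3126 |

From $x_0=0$, the Chebyshev bound for the LQ-optimal law is at most $9\times0.3126<3.5$. For $e=3.5$ and $x_0$ near the origin, that law therefore satisfies (2). Algorithm 1 nevertheless converges to minimum variance control, at an average cost about 17% higher.

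## VII. CONCLUSIONS

Although a discounted constraint gives vanishing weight to the distant future, the threshold update that enforces it can determine the long-run behaviour of the controller. Under Assumption 2, regular gains forget the initial threshold and strictly improve on the known cost bound, while gains that minimise the constraint function are governed by a Lyapunov exponent. The forgetting time can be exponential in the state dimension, and with bounded disturbances it can be infinite. Releasing a small reserve removes this dependence. We have not settled the critical case $\lambda=0$, nonzero references, or gains outside the classes of Sections III and IV.
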